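# Exploring Convex Conformal Boundaries: A Dimension-Free Weak Poincaré Inequality for Log-Concave Gibbs Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based conformal predictive distribution is calibrated whatever measure it places on each conformal boundary. Its forecasts still depend on those measures, and the flow cannot move along a boundary. Tangent diffusion can, and we bound how quickly it explores. Suppose residuals have density proportional to $e^{-V-S}$, where $V$ is smooth and convex, and the score $S$ is convex and smooth away from a unique minimizer. Let $\Sigma$ be the residual covariance and $\sigma^2$ the variance of the score. We prove a weak Poincaré inequality on the level sets of $S$, averaged over levels. Together with the recent Kannan–Lovász–Simonovits theorem, it shows that one continuous-time trajectory of length $t$, started from a calibration residual, estimates the boundary mean of any $[0,1]$-valued statistic with mean squared error $O(\|\Sigma\|_{\mathrm{op}}/t+1/\sigma)$. The constant depends on neither dimension nor curvature. The floor $1/\sigma$ has optimal order in this class. For strongly convex $V$ we also prove a bound on each individual boundary, whose floor is set, with a sharp constant, by the inverse heat capacity at that level.

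## 1 Introduction

Conformal prediction turns a nonconformity score $S$ into nested prediction sets with finite-sample coverage (Vovk et al., 2005). Forecasting and simulation need a distribution as well. Conformal predictive systems supply one for scalar outcomes (Vovk et al., 2017), and optimal transport extends them to vectors (Ndiaye, 2025). For high-dimensional outcomes, Harris (2026) moves base samples along $\nabla S$ to the conformal boundaries and mixes over confidence levels. The result is called a conformal predictive distribution (CPD).

Calibration fixes the mass of each boundary and says nothing about how that mass is spread. In $d$ dimensions this leaves $d-1$ directions unconstrained. The flow reaches only those boundary points that share a gradient line with a base sample. Harris identifies this lack of exploration as a limitation and suggests exact tangent diffusion as a remedy. The natural target of such a diffusion is the conditional law of the outcome given its score. The question is whether it explores that law at a rate that survives high dimension.

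Existing theory does not answer this question, even for convex scores. A boundary is not a convex set, so results on log-concave measures do not apply to it. The boundary samplers of Dieker and Vempala (2015) and Mangoubi and Smith (2018) target surface area and assume curvature bounds. The boundary inequalities of Colesanti (2008) and Kolesnikov and Milman (2014, 2018) involve inverse curvatures and degenerate on flat faces. Uniform spectral gaps are known for certain product measures under a linear constraint (Caputo, 2003; Barthe and Milman, 2013). For nonlinear constraints, such inequalities are commonly taken as hypotheses (Legoll and Lelièvre, 2010). There is also a real obstruction: the conditional law can split into almost disconnected pieces, so no general spectral gap exists.

In this work, we show that this obstruction affects little probability mass when the score has large variance. We consider residual laws $P\propto e^{-V-S}$ with $V$ and $S$ convex and sufficiently smooth. The case $V=0$ is the likelihood score of a log-concave law. For $f$ with values in $[0,1]$ and $0<\eta\le 1/2$, Theorem 3.2 and the Kannan–Lovász–Simonovits (KLS) theorem give

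$$
\mathbb E\,\mathrm{Var}(f\mid S)\le C\|\mathrm{Cov}\,P\|_{\mathrm{op}}\log^2(1/\eta)\;\mathbb E|\nabla_\parallel f|^2+\eta+\frac{C}{\sqrt{\mathrm{Var}_P S}},
$$

where $\nabla_\parallel$ is the gradient along the boundary. Thus, on average over levels and up to the last term, tangent diffusion explores on the time scale that unconstrained Langevin diffusion needs for $P$. Both the squared logarithm and the last term are necessary (Proposition 4.1).

The main observation is that a bottleneck on a boundary forces the log-mass of the prediction sets to bend at that level. This function is concave, so it cannot bend appreciably at many typical levels. We detect the bending with the Reilly formula and a Neumann problem, as Kolesnikov and Milman (2018) do for Brunn–Minkowski inequalities. Our boundary data are $\cos f$ and $\sin f$, whose squares sum to one as in IMS localization (Cycon et al., 1987). This reduces an uncontrolled curvature term to its average, which is explicit. A trace inequality and Gaussian localization (Eldan, 2013) then remove all remaining dependence on the shape of the boundary.

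## 2 Background

Throughout, $C$ and $c$ denote positive universal constants, and $\mathrm{osc}f=\sup f-\inf f$.

### 2.1 Conformal Predictive Distributions

We work in residual coordinates, so $y\in\mathbb R^d$ is the outcome minus its point prediction. Given calibration residuals $R_1,\dots,R_n$, the finite split-conformal thresholds are the values $\tau_i=S(R_i)$. The corresponding prediction sets are $K_{\tau_i}$, where $K_\tau=\{S\le\tau\}$. A CPD is a mixture of probability measures supported on the boundaries $\partial K_{\tau_i}$. Harris (2026) shows that its calibration does not depend on which boundary measures are used.

**Assumption A.** The function $V:\mathbb R^d\to\mathbb R$ is smooth and convex. The score $S:\mathbb R^d\to\mathbb R$ is convex, has a unique minimizer at which it equals $0$, and is smooth elsewhere.

No bounds on derivatives are assumed. Each $K_\tau$ with $\tau>0$ is compact and has a smooth boundary. Define

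$$
m(\tau)=\int_{K_\tau}e^{-V}dy,\qquad \mu_\tau=\frac{e^{-V}\mathbf 1_{K_\tau}\,dy}{m(\tau)},\qquad \nu_\tau=\frac{e^{-V}\,\mathcal H^{d-1}|_{\partial K_\tau}}{m'(\tau)\,|\nabla S|}.
$$

By the coarea formula, $\nu_\tau$ is the conditional law given $S=\tau$ under any density of the form $e^{-V}\varphi(S)$. It is therefore the boundary measure that an ideal CPD would use under such a model.

### 2.2 Log-Concave Measures

The Poincaré constant $C_P(\mu)$ is the least number with $\mathrm{Var}_\mu\phi\le C_P(\mu)\int|\nabla\phi|^2d\mu$ for all locally Lipschitz $\phi\in L^2(\mu)$. We use the Prékopa–Leindler inequality and the following facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $\mu\propto e^{-W}$ on a convex set and $W-a|y|^2/2$ is convex, then $C_P(\mu)\le1/a$ (Brascamp and Lieb, 1976).
- **(F3)** By tensorization, $C_P(\mu*N(0,I/a))\le C_P(\mu)+1/a$.
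- **(F4)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|w|}$ at the point $w$ (see Kim and Samworth, 2016).
- **(F5)** A log-concave density $q$ on $\mathbb R$ gives mass at most $\eta$ to $\{q<\eta\sup q\}$ (Lovász and Vempala, 2007).

Let $\psi_d$ be the least number such that $C_P(\mu)\le\psi_d\|\mathrm{Cov}\,\mu\|_{\mathrm{op}}$ for every log-concave probability measure on $\mathbb R^d$. Kannan et al. (1995) conjectured that $\psi_d$ is bounded. Klartag (2023) proved $\psi_d\le C\log(d+1)$. Bizeul et al. (2026, Theorem 1.1) present a proof that $\psi_d\le C$; see also Balasubramanian and Kasiviswanathan (2026). We keep $\psi_d$ in our formal statements, so the 2026 result is needed only to replace it by a constant.

## 3 Method

Assumption A is in force throughout this section.

### 3.1 Tangent diffusion

Let $J=I-\nabla S\nabla S^\top/|\nabla S|^2$ and $\nabla_\parallel f=J\nabla f$. The tangent diffusion is

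$$
dY_t=(\operatorname{div}J-J\nabla V)(Y_t)\,dt+\sqrt2\,J(Y_t)\,dB_t. \tag{1}
$$

It keeps $S(Y_t)$ constant. On $\partial K_\tau$ it is reversible for $\nu_\tau$, with Dirichlet form $\int|\nabla_\parallel f|^2d\nu_\tau$ (Appendix A). We write $Q_t$ for its semigroup. When $V=0$, it depends on the score alone.

Such diffusions are standard in molecular simulation (Ciccotti et al., 2008). Zhang (2020) gives a consistent scheme for sampling $\nu_\tau$ that alternates an unconstrained Langevin step with a return to the level set along gradient lines. The return step is the hitting map of the nonconformity flow. Our results concern the continuous-time process (1).

### 3.2 Exploring one boundary

By (F1), $\log m$ is concave. Define

$$
\beta(\tau)=\frac{m'(\tau)}{m(\tau)},\qquad \delta(\tau)=\Big(\frac1\beta\Big)'(\tau)=1-\frac{m(\tau)m''(\tau)}{m'(\tau)^2}\ge0 .
$$

In statistical mechanics, $1/\beta$ is the temperature and $1/\delta$ is the heat capacity. If $m(\tau)\propto\tau^k$, then $\delta=1/k$.

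**Theorem 3.1 (One boundary).** *Suppose $\nabla^2V\succeq aI$ with $a>0$, and fix $\tau>0$. Define $s$ by $m(\tau-s)=m(\tau)/e$ and put $\kappa=1/(s\beta(\tau))$. Every smooth $f:\partial K_\tau\to\mathbb R$ satisfies*

$$
\sqrt{\mathrm{Var}_{\nu_\tau}f}\le\frac{\sqrt{\delta(\tau)}}2\,\mathrm{osc}f+12\Big(\frac\kappa a\int|\nabla_\parallel f|^2d\nu_\tau\Big)^{1/2}.
$$

*Moreover, $\kappa\le\exp\big(\max_{[\tau-s,\tau]}\delta\big)$.*

Proof in Appendix B.1. The score enters only through the scalar function $m$. Whenever $\delta$ is small on $[\tau-s,\tau]$, no severe bottleneck can separate two large parts of the boundary. The result holds at any threshold, including one calibrated on data that the base measure $e^{-V}$ describes poorly.

### 3.3 Exploring across confidence levels

Our main result needs neither strong convexity nor any hypothesis on $\delta$. Suppose $e^{-V-S}$ is integrable, and put

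$$
P\propto e^{-V-S},\qquad \sigma^2=\mathrm{Var}_PS,\qquad \Lambda=\psi_d\|\mathrm{Cov}\,P\|_{\mathrm{op}}.
$$

**Theorem 3.2 (Weak Poincaré inequality).** *Let $Y\sim P$, and let $f$ be a bounded Borel function whose restriction to each $\partial K_\tau$ is smooth. For every $\eta\in(0,1/2]$,*

$$
\mathbb E\,\mathrm{Var}\big(f(Y)\mid S(Y)\big)\le C\Lambda\log^2(1/\eta)\,\mathbb E|\nabla_\parallel f(Y)|^2+\Big(\eta+\frac C\sigma\Big)(\mathrm{osc}f)^2. \tag{2}
$$

Proof in Appendix B.2. The function $f$ needs no regularity across levels, so it may pick out the worst bottleneck on every boundary at once. The first term is the cost of moving along a boundary. The term $\eta$ accounts for rare levels at which the prediction sets are unusually wide. The term $C/\sigma$ accounts for mass that is trapped behind bottlenecks.

### 3.4 Boundary measures for Conformal Predictive Distributions

Each calibration residual already lies on its own conformal boundary. It can therefore serve as the starting point of (1).

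**Corollary 3.3 (Exploration).** *Let $R_1,\dots,R_n$ each have law $P$, let $\tau_i=S(R_i)$, and let $t>0$.*

1. *Run (1) from $R_i$, and let $\hat\nu_i$ be the normalized occupation measure of the path on $[0,t]$. For every Borel $f:\mathbb R^d\to[0,1]$,*
$$
\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat\nu_if-\nu_{\tau_i}f\big)^2\le C\Big(\frac\Lambda t+\frac1\sigma\Big).
$$
2. *For any probability measures $\rho_i\le M\nu_{\tau_i}$, possibly data-dependent,*
$$
\mathbb E\,\frac1n\sum_{i=1}^n d_{\mathrm{TV}}(\rho_iQ_t,\nu_{\tau_i})^2\le CM\Big(e^{-c(t/\Lambda)^{1/3}}+\frac1\sigma\Big).
$$

Proof in Appendix B.3. The measures $\hat\nu_i$ and $\rho_iQ_t$ stay on the conformal boundaries, so CPDs built from them remain calibrated for every $t$. Part 1 averages the squared errors of individual levels and holds even for $n=1$. It therefore applies to targeted sampling at a typical confidence level, where only one calibration residual is available.

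## 4 Examples and Lower Bounds

**Likelihood scores.** For $V=0$, the quantity $\sigma^2$ is the variance of the log-density of $P$. It is affine invariant and additive over independent coordinates. It equals $d/k$ when $S$ is homogeneous of degree $k$, because $S(Y)$ is then Gamma distributed with shape $d/k$. Whenever $\sigma^2\ge cd$, the floor in (2) is $O(d^{-1/2})$.

**Other scores.** Rescaling a score does not change its boundaries. Suppose $P\propto e^{-W}$ with $W$ smooth and $\nabla^2W\succeq aI$. Let $S_0$ be a smooth score with a unique minimizer and $0\preceq\nabla^2S_0\preceq LI$. Then Theorem 3.2 applies with $S=(a/L)(S_0-\min S_0)$ and $V=W-S$. For $P=N(0,\Sigma)$ and the $\ell_2$ boundaries, this gives $\sigma^2=\|\Sigma\|_F^2/(2\|\Sigma\|_{\mathrm{op}}^2)$. In this sense $\sigma^2$ is an effective dimension.

**Proposition 4.1 (Optimality).**

1. *In every dimension $d\ge2$ and for arbitrarily large $\sigma_*$, there are a smooth $f:\mathbb R^d\to[0,1]$ and a sequence of models as in Theorem 3.2, with bounded covariances, such that*
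$$
\sigma\to\sigma_*,\qquad \mathbb E|\nabla_\parallel f|^2\to0,\qquad \liminf\mathbb E\,\mathrm{Var}(f\mid S)\ge c/\sigma_* .
$$
2. *Let $d=2$ and $\eta\le10^{-3}$. If (2) holds for all such models with $A\|\mathrm{Cov}\,P\|_{\mathrm{op}}$ in place of $C\Lambda\log^2(1/\eta)$, then $A\ge c\log^2(1/\eta)$.*
3. *The factor $1/2$ in Theorem 3.1 cannot be reduced, already for $d=1$.*

Proof in Appendix B.4. Part 1 shows that no increase in the coefficient of the gradient term can lower the order of the floor.

## 5 Discussion

We showed that tangent diffusion supplies the exploration that nonconformity flows lack, for convex scores under log-concave Gibbs models. The covariance sets the time scale, and the variance of the score limits how much mass can be trapped. The same statements describe energy-conserving diffusion for smooth convex Hamiltonians, with no product structure.

Several limitations remain. The target $\nu_\tau$ is the true boundary law only when the model is correct, although calibration does not require this. Theorem 3.2 averages over levels, so it gives no guarantee at a prescribed extreme level. Corollary 3.3 uses a stationary or warm start, since an arbitrary start may lie in a trap. We do not bound discretization error. Nonconvex scores and several simultaneous constraints remain open.

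## Appendix A. Calculus on conformal boundaries

Write $\operatorname{div}_VX=\operatorname{div}X-\langle\nabla V,X\rangle$. The divergence theorem on $K_\tau$ gives

$$
\int\operatorname{div}_VX\,d\mu_\tau=\beta(\tau)\int\langle X,\nabla S\rangle\,d\nu_\tau. \tag{3}
$$

Applying it instead on $K_\tau\setminus K_{\tau'}$ and letting $\tau'\uparrow\tau$ gives, for $X$ smooth near the boundary,

$$
\int\operatorname{div}_VX\,d\nu_\tau=\frac1{m'(\tau)}\frac d{d\tau}\Big[m'(\tau)\int\langle X,\nabla S\rangle\,d\nu_\tau\Big]. \tag{4}
$$

In particular, (4) vanishes when $X$ is tangent to the level sets.

The generator of (1) is $\mathcal Lf=\operatorname{div}_V(J\nabla f)$. Since $J\nabla S=0$, the process preserves $S$. Applying (4) to $gJ\nabla f$ gives $\int g\mathcal Lf\,d\nu_\tau=-\int\langle\nabla_\parallel f,\nabla_\parallel g\rangle d\nu_\tau$. This proves reversibility and identifies the Dirichlet form.

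We also need the weighted formula of Reilly (1977), written in terms of the score.

**Lemma A.1.** *Let $u$ be smooth on $K_\tau$. Put $X=\nabla u$, $g=\langle X,\nabla S\rangle$, $\xi=\nabla S/|\nabla S|^2$ and $h=\operatorname{div}_V\xi$. Then $\int h\,d\nu_\tau=\beta(1-\delta)$, and*

$$
\begin{aligned}
\int(\operatorname{div}_VX)^2d\mu_\tau={}&\int\big(\|DX\|_F^2+\nabla^2V(X,X)\big)d\mu_\tau\\
&+\beta\int\big(hg^2+\nabla^2S(X,X)-2\langle X,\nabla_\parallel g\rangle\big)d\nu_\tau .
\end{aligned}
$$

*Proof.* By (4), $\int h\,d\nu_\tau=m''/m'=\beta(1-\delta)$.

Let $N=(\operatorname{div}_VX)X-(DX)X$. Since $DX$ is symmetric, direct differentiation gives

$$
\operatorname{div}_VN=(\operatorname{div}_VX)^2-\|DX\|_F^2-\nabla^2V(X,X),
$$

$$
\langle N,\nabla S\rangle=g\operatorname{div}_VX-\langle X,\nabla g\rangle+\nabla^2S(X,X).
$$

Near the boundary, $X=g\xi+JX$. Hence

$$
g\operatorname{div}_VX-\langle X,\nabla g\rangle=hg^2+\operatorname{div}_V(gJX)-2\langle JX,\nabla g\rangle .
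$$

The middle term integrates to zero by (4). Now apply (3) to $N$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Fix $\tau>0$ and write $\mu=\mu_\tau$ and $\nu=\nu_\tau$. Let $T$ be the least constant such that

$$
\int(\phi-\mu\phi)^2d\nu\le T\int|\nabla\phi|^2d\mu\qquad\text{for all smooth }\phi\text{ on }K_\tau. \tag{5}
$$

**Lemma B.1 (Bottlenecks).** *Under Assumption A, every smooth $f:\partial K_\tau\to[0,1]$ satisfies*

$$
\sqrt{\mathrm{Var}_\nu f}\le\tfrac12\sqrt\delta+6.7\Big(T\int|\nabla_\parallel f|^2d\nu\Big)^{1/2}.
$$

*Proof.* Multiplying $S$ and $\tau$ by a positive constant leaves $\mu,\nu,\delta$ and $T$ unchanged. We may therefore assume $\beta=1$.

**Step 1 (boundary data).** Let $\vartheta=\pi f+\vartheta_0$, with the constant $\vartheta_0$ chosen so that $\int\sin\vartheta\,d\nu=0$. Put $g_1=\cos\vartheta$, $g_2=\sin\vartheta$ and $c_j=\int g_j\,d\nu$. Define

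$$
\Delta=1-c_1^2=1-\Big|\int e^{i\pi f}d\nu\Big|^2.
$$

Since $c_1^2\le\int g_1^2d\nu$, we have $\int g_2^2d\nu\le\Delta$. Also $1-\cos\pi x\ge2x^2$ on $[-1,1]$, so

$$
\Delta=\iint\big[1-\cos\pi(f(y)-f(y'))\big]d\nu(y)\,d\nu(y')\ge4\,\mathrm{Var}_\nu f. \tag{6}
$$

**Step 2 (two Neumann problems).** For $j=1,2$, solve

$$
\operatorname{div}_V\nabla u_j=c_j\ \text{ in }K_\tau,\qquad\langle\nabla u_j,\nabla S\rangle=g_j\ \text{ on }\partial K_\tau .
$$

By (3), the compatibility condition holds. Standard elliptic theory gives solutions that are smooth up to the boundary. Put $X_j=\nabla u_j$ and $A^2=\sum_j\int\|DX_j\|_F^2d\mu$.

Sum Lemma A.1 over $j$ and drop the nonnegative terms involving $\nabla^2V$ and $\nabla^2S$. Because $g_1^2+g_2^2=1$, the terms involving $h$ sum to $1-\delta$. Thus

$$
\Delta+A^2\le\delta+2\int\langle g_1X_2-g_2X_1,\nabla_\parallel\vartheta\rangle\,d\nu. \tag{7}
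$$

**Step 3 (boundary values).** Let $\bar X_j=\int X_j\,d\mu$. Applying (5) to each coordinate gives $\sum_j\int|X_j-\bar X_j|^2d\nu\le TA^2$.

Let $\ell$ be an affine function with $|\nabla\ell|=1$ and $\mu\ell=0$. Applying (3) to $\ell X_j$ gives $\langle\nabla\ell,\bar X_j\rangle=\int\ell g_j\,d\nu$. By (5), $\int\ell^2d\nu\le T$. Hence $|\bar X_1|\le\sqrt T$ and $|\bar X_2|\le\sqrt{T\Delta}$. It follows that

$$
\|g_1X_2-g_2X_1\|_{L^2(\nu)}\le\sqrt T A+|\bar X_2|+\|g_2\|_{L^2(\nu)}|\bar X_1|\le\sqrt T\,(A+2\sqrt\Delta).
$$

Put $w^2=T\int|\nabla_\parallel\vartheta|^2d\nu$. Then (7) gives $\Delta+A^2\le\delta+2wA+4w\sqrt\Delta$. Since $2wA\le A^2+w^2$, we obtain $(\sqrt\Delta-2w)^2\le\delta+5w^2$. Therefore $\sqrt\Delta\le\sqrt\delta+(2+\sqrt5)w$. Combine this with (6) and $\pi(2+\sqrt5)/2<6.7$. ∎

The next proof differentiates the Prékopa–Leindler inequality, following Bobkov and Ledoux (2000). It retains a boundary term, as Maggi and Villani (2005) do for Sobolev inequalities.

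**Lemma B.2 (Trace bound).** *Under Assumption A, suppose $\nabla^2V\succeq aI$ with $a>0$. For $0<s<\tau$, put $H=\log(m(\tau)/m(\tau-s))$. Then*

$$
T\le\frac{H+2}{a\,s\,\beta(\tau)}.
$$

*Proof.* Let $g$ be smooth on $K_\tau$, with $\|\nabla^2g\|_{\mathrm{op}}\le B$ and $\int e^gd\mu=1$. Take $r>0$ small enough that $a_r=a-(a+B)r>0$.

For $x\in K_\tau$ and $y\in K_{\tau-s}$, convexity of $S$ puts $z=(1-r)x+ry$ in $K_{\tau-rs}$. Taylor's formula and strong convexity of $V$ give

$$
\begin{aligned}
g(x)-(1-r)V(x)-rV(y)&\le g(z)-V(z)+r|\nabla g(z)||x-y|-\frac{ra_r}2|x-y|^2\\
&\le g(z)-V(z)+\frac{r|\nabla g(z)|^2}{2a_r}.
\end{aligned}
$$

The Prékopa–Leindler inequality, after division by $m(\tau)$, yields

$$
\int_{K_{\tau-rs}}e^{g+r|\nabla g|^2/(2a_r)}d\mu\ge\Big(\int e^{g/(1-r)}d\mu\Big)^{1-r}e^{-rH}.
$$

Both sides equal $1$ at $r=0$. Comparing their right derivatives there gives

$$
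-s\beta\int e^gd\nu+\frac1{2a}\int|\nabla g|^2e^gd\mu\ge\int ge^gd\mu-H\ge-H .
$$

Take $e^g$ proportional to $\phi^2+\zeta$ and let $\zeta\downarrow0$. Then

$$
s\beta\int\phi^2d\nu\le H\int\phi^2d\mu+\frac2a\int|\nabla\phi|^2d\mu .
$$

Apply this to $\phi-\mu\phi$ and use (F2). ∎

*Proof of Theorem 3.1.* The chosen $s$ has $H=1$, so $T\le3\kappa/a$. Apply Lemma B.1 to $(f-\inf f)/\mathrm{osc}f$ and note that $6.7\sqrt3<12$.

For the last claim, $\beta$ is nonincreasing and $\int_{\tau-s}^\tau\beta=1$, so $1/s\le\beta(\tau-s)$. Since $(\log\beta)'=-\delta\beta$,

$$
\kappa\le\frac{\beta(\tau-s)}{\beta(\tau)}=\exp\int_{\tau-s}^\tau\delta\beta\le\exp\Big(\max_{[\tau-s,\tau]}\delta\Big).\qquad∎
$$

### B.2 Proof of Theorem 3.2

We may assume $0\le f\le1$ and $\int e^{-V-S}=1$. Write $\mathcal E=\mathbb E|\nabla_\parallel f(Y)|^2$. Let $E\sim\mathrm{Exp}(1)$ and $G\sim N(0,I)$ be independent of each other and of $Y$. Put

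$$
U=S(Y)+E,\qquad Z=Y+G/\sqrt a,
$$

where $a>0$ is chosen in Step 1. The pair $(Y,U)$ has the log-concave density $e^{-V(y)-\tau}\mathbf 1\{S(y)\le\tau\}$. Thus $\sigma<\infty$, and the law of $Y$ given $U=\tau$ is $\mu_\tau$.

**Step 1 (choice of scale).** Let $q$ be the density of $U$, and let $\mathcal I=\{q\ge\eta\sup q\}$. By (F5), $\mathbb P(U\notin\mathcal I)\le\eta$.

Fix a unit vector $b$ and put $W=\langle b,Y\rangle$. Let $\tilde U$ be the standardized version of $U$, and let $\tilde W$ be the standardized residual from the linear regression of $W$ on $U$. Then (F4) applies to $(\tilde W,\tilde U)$. By Chebyshev's inequality, the density of $\tilde U$ has supremum at least $3/16$.

For $\tau\in\mathcal I$, the density of $\tilde W$ given $U=\tau$ is therefore at most $C\eta^{-1}e^{-c|w|}$. Splitting the integral at $|w|=C\log(1/\eta)$ bounds its second moment by $C\log^2(1/\eta)$. Hence $\mathrm{Var}_{\mu_\tau}W\le C\log^2(1/\eta)\,\mathrm{Var}\,W$, uniformly in $b$.

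We now set $1/a=C\Lambda\log^2(1/\eta)$, with $C$ large enough that

$$
C_P(P)\le1/a\qquad\text{and}\qquad C_P(\mu_\tau)\le1/a\quad\text{for all }\tau\in\mathcal I. \tag{8}
$$

**Step 2 (localization).** Let $\gamma$ be the density of $N(0,I/a)$, and put $V_z(y)=V(y)-\log\gamma(z-y)$. The pair $(V_z,S)$ satisfies Assumption A, and $\nabla^2V_z\succeq aI$. Denote its associated objects by $m_z,\beta_z,\delta_z,\mu_{z,\tau},\nu_{z,\tau}$ and $T_{z,\tau}$. Then:

- $(Z,U)$ has the jointly log-concave density $p(z,\tau)=e^{-\tau}m_z(\tau)$;
- $(Z,S(Y))$ has density $\beta_z(\tau)p(z,\tau)$;
- given $Z=z$ and $S(Y)=\tau$, the law of $Y$ is $\nu_{z,\tau}$.

Put $p^*(z)=\max_\tau p(z,\tau)$ and $\varepsilon=\int p^*(z)\,dz$. The function $p(z,\cdot)$ is unimodal and vanishes at $0$ and $\infty$. Since $\partial_\tau p=(\beta_z-1)p$,

$$
\iint|\beta_z(\tau)-1|\,p\,d\tau\,dz=2\varepsilon. \tag{9}
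$$

**Step 3 (the bound $\varepsilon\le\sqrt6/\sigma$).** We first use a standard variance argument for Gaussian localization (see Klartag and Lehec, 2024). Let $\bar S(z)=\mathbb E[S(Y)\mid Z=z]$. Then $\nabla\bar S(z)=a\,\mathrm{Cov}(S(Y),Y\mid Z=z)$, and (F2) gives $\mathrm{Cov}(Y\mid Z=z)\preceq I/a$. Hence $|\nabla\bar S(z)|^2\le a\,\mathrm{Var}(S(Y)\mid Z=z)$.

By (8) and (F3), the law of $Z$ has Poincaré constant at most $2/a$. The law of total variance now gives

$$
\sigma^2\le3\,\mathbb E\,\mathrm{Var}(S(Y)\mid Z)\le3\,\mathbb E\,\mathrm{Var}(U\mid Z). \tag{10}
$$

For $0<r<p^*(z)$, let $\ell(z,r)>0$ be the length of the interval $\{\tau:p(z,\tau)>r\}$. For $h\ge0$, consider the covariogram

$$
\Gamma(h)=\iint\min\{p(z,\tau),p(z,\tau+h)\}\,d\tau\,dz=\iint(\ell-h)_+\,dr\,dz .
$$

It is log-concave by (F1), and $\Gamma(0)=1$. By monotone convergence, $(1-\Gamma(h))/h\to\varepsilon$ as $h\downarrow0$. Log-concavity therefore gives $\Gamma(h)\le e^{-\varepsilon h}$, and so

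$$
\frac16\iint\ell^3\,dr\,dz=\int_0^\infty h\,\Gamma(h)\,dh\le\varepsilon^{-2}.
$$

For fixed $z$, all of these intervals contain a common mode $\tau^*(z)$. Thus

$$
\mathbb E\,\mathrm{Var}(U\mid Z)\le\iint(\tau-\tau^*(z))^2p\,d\tau\,dz\le\frac13\iint\ell^3\,dr\,dz\le2\varepsilon^{-2}.
$$

With (10), this proves $\varepsilon\le\sqrt6/\sigma$.

**Step 4 (a cutoff).** Abbreviate $\beta=\beta_z(\tau)$ and $\beta^-=\beta_z(\tau-1)$, and define $\delta,\delta^-$ in the same way. Let $\omega(x)=\min\{1,(2-|x|)_+\}$. Define

$$
\chi(z,\tau)=\omega(\log\beta)\,\omega(\log\beta^-)\quad\text{for }\tau>1,
$$

and $\chi=0$ otherwise. Put $\mathcal G=\{\chi>0\}$. On $\mathcal G$ we have $e^{-2}<\beta\le\beta^-<e^2$. Lemma B.2 with $s=1$ and $H\le\beta^-$ gives

$$
T_{z,\tau}\le70/a\quad\text{on }\mathcal G. \tag{11}
$$

The cutoff removes little mass. If $|\log\beta|>1$, then $|\beta-1|\ge1/2$, so this region has $p$-mass at most $4\varepsilon$ by (9). For fixed $z$, the set $\{\tau>0:|\log\beta_z(\tau)|\le1\}$ is an interval. Its points $\tau$ for which $\tau-1$ lies outside it form a set of length at most $1$. These points contribute at most $\int p^*=\varepsilon$. Therefore

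$$
\iint_{\{\chi<1\}}p\le5\varepsilon. \tag{12}
$$

Since $\delta_z=(1/\beta_z)'$, its integral over $\{|\log\beta_z|<2\}$ is at most $e^2$. Using $p\le p^*$, we get

$$
\iint_{\mathcal G}(\delta+\delta^-)\,p\le2e^2\varepsilon. \tag{13}
$$

Finally, $\Phi(z,\tau)=-\log m_z(\tau)$ is jointly convex. Its Hessian has blocks

$$
\nabla_z^2\Phi=aI-a^2\,\mathrm{Cov}\,\mu_{z,\tau}\preceq aI,\qquad\nabla_z\partial_\tau\Phi=-\nabla_z\beta,\qquad\partial_\tau^2\Phi=\beta^2\delta .
$$

Positive semidefiniteness gives $|\nabla_z\log\beta|^2\le a\delta$. Hence, almost everywhere,

$$
|\nabla_z\chi|^2\le2a(\delta+\delta^-)\mathbf 1_{\mathcal G}. \tag{14}
$$

**Step 5 (variance for fixed $z$).** Put

$$
F=\int f\,d\nu_{z,\tau},\qquad v=\mathrm{Var}_{\nu_{z,\tau}}f,\qquad D=\int|\nabla_\parallel f|^2d\nu_{z,\tau}.
$$

By Step 2, $\iint D\beta p=\mathcal E$. On $\mathcal G$, Lemma B.1 and (11) give $v\le\delta/2+CD/a$, and also $p\le e^2\beta p$. With (13),

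$$
\iint_{\mathcal G}v\,p\le C(\varepsilon+\mathcal E/a). \tag{15}
$$

**Step 6 (variance across $z$).** Since $\nu_{z,\tau}\propto\gamma(z-y)\nu_\tau$, we have $\nabla_zF=a\,\mathrm{Cov}_{\nu_{z,\tau}}(f,y)$. Applying (5) to linear functions shows that $\|\mathrm{Cov}\,\nu_{z,\tau}\|_{\mathrm{op}}\le T_{z,\tau}$. Thus $|\nabla_zF|^2\le70av$ on $\mathcal G$. By (13)–(15),

$$
\iint|\nabla_z(\chi F)|^2p\le Ca(\varepsilon+\mathcal E/a).
$$

Given $U=\tau\in\mathcal I$, the law of $Z$ is $\mu_\tau*\gamma$. Its Poincaré constant is at most $2/a$ by (8) and (F3). The function $\chi F$ is locally Lipschitz in $z$. Writing $\bar F(\tau)=\mathbb E[(\chi F)(Z,\tau)\mid U=\tau]\in[0,1]$, we obtain

$$
\int_{\mathcal I}\int(\chi F-\bar F)^2p\,dz\,d\tau\le C(\varepsilon+\mathcal E/a). \tag{16}
$$

**Step 7 (conclusion).** Conditional expectation minimizes squared error, so

$$
\mathbb E\,\mathrm{Var}(f\mid S)\le\mathbb E\big(f(Y)-\bar F(S(Y))\big)^2=\iint\big[v+(F-\bar F)^2\big]\beta p .
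$$

The bracket lies in $[0,1]$. Replacing $\beta p$ by $p$ costs at most $2\varepsilon$ by (9). Discarding $\{\chi<1\}$ costs at most $5\varepsilon$ by (12), and discarding $\tau\notin\mathcal I$ costs at most $\eta$. The rest is bounded by (15) and (16). Hence

$$
\mathbb E\,\mathrm{Var}(f\mid S)\le\eta+C\varepsilon+C\mathcal E/a .
$$

Substituting the value of $a$ from Step 1 and the bound from Step 3 gives (2). ∎

### B.3 Proof of Corollary 3.3

For Borel $f:\mathbb R^d\to[0,1]$, put $\mathcal R(t)=\mathbb E\,\mathrm{Var}_{\nu_{S(Y)}}(Q_tf)$. For $t>0$, the function $Q_tf$ takes values in $[0,1]$ and is smooth on each boundary. Averaging the energy identity on each boundary shows that $\mathcal R$ is absolutely continuous, with $\mathcal R'=-2\,\mathbb E|\nabla_\parallel Q_tf|^2$.

Apply Theorem 3.2 with $\eta=e^{-L}$, where $L\ge1$. Grönwall's inequality gives

$$
\mathcal R(t)\le e^{-ct/(\Lambda L^2)}+e^{-L}+C/\sigma .
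$$

For $t\ge\Lambda$ take $L=(t/\Lambda)^{1/3}$, and otherwise use $\mathcal R\le1$. This yields

$$
\mathcal R(t)\le Ce^{-c(t/\Lambda)^{1/3}}+C/\sigma. \tag{17}
$$

**Part 1.** Given $\tau_i$, the path started from $R_i$ is stationary and reversible. The autocovariance of $f$ along it, at lag $s$, is $\mathrm{Var}_{\nu_{\tau_i}}(Q_{s/2}f)$. Hence

$$
\mathbb E(\hat\nu_if-\nu_{\tau_i}f)^2\le\frac2t\int_0^t\mathcal R(s/2)\,ds\le C\Big(\frac\Lambda t+\frac1\sigma\Big).
$$

**Part 2.** Let $(f_k)$ be a sequence that is dense, for locally uniform convergence, among continuous functions $\mathbb R^d\to[0,1]$. Jensen's inequality and $\rho_i\le M\nu_{\tau_i}$ give

$$
d_{\mathrm{TV}}(\rho_iQ_t,\nu_{\tau_i})^2\le M\sup_k\mathrm{Var}_{\nu_{\tau_i}}(Q_tf_k).
$$

For fixed $N$, let $k(\tau)$ be the first index $k\le N$ that maximizes $\mathrm{Var}_{\nu_\tau}(Q_tf_k)$. Apply (17) to the Borel function $y\mapsto f_{k(S(y))}(y)$. Then let $N\to\infty$, using monotone convergence. ∎

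### B.4 Proof of Proposition 4.1

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Write $y=(y_1,y')$. In parts 1 and 2, let $\theta,\rho\in(0,1)$ and

$$
S(y)=(y_1^2+\rho^2|y'|^2)^{1/2}.
$$

As $\rho\to0$, the unit normal tends to $\pm e_1$ wherever $y_1\ne0$.

**Part 1.** Take $V=-(1-\theta)y_1+|y'|^2/2$ and $f=\phi(y_1)$. Since $V+S\ge\theta|y_1|+|y'|^2/2$, dominated convergence applies as $\rho\to0$. The covariances converge and $\mathbb E|\nabla_\parallel f|^2\to0$.

The limiting density of $y_1$ is proportional to $e^{-\theta y_1}$ for $y_1>0$ and to $e^{-(2-\theta)|y_1|}$ for $y_1<0$. The positive half-line has mass at least $1/2$, so the limiting variance of the score satisfies $\sigma_*^2\ge1/(2\theta^2)$.

Reflection in $y_1$ preserves $S$, and it increases the density at points with $y_1<0$. Pair each point having $y_1\le-1$ with its reflection. The values of $f$ on such a pair are $0$ and $1$. Hence every function $r$ satisfies

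$$
\mathbb E(f-r(S))^2\ge\tfrac12P(y_1\le-1)\longrightarrow\tfrac\theta4e^{-(2-\theta)}\ge c/\sigma_* .
$$

Taking $\theta$ small makes $\sigma_*$ arbitrarily large.

**Part 2.** Take

$$
V=-(1-\theta)y_1+e^{(y_2-y_1)/\rho}+e^{(-y_2-y_1)/\rho}.
$$

Here $V+S\ge\theta|y_1|+(|y_2|-|y_1|)_+$, so dominated convergence again applies. As $\rho\to0$, the density of $w=\theta y$ tends to $\frac12e^{-w_1}\mathbf 1\{|w_2|<w_1\}$. This limit has covariance $2I$, and $\sigma\to\sqrt2/\theta$.

Put $L=\log(1/(32\eta))\ge3$ and $f=\phi(w_1-L)\sin(w_2/w_1)$. By symmetry in $w_2$, we have $\mathbb E[f\mid S]=0$. Let $\rho\to0$ and then $\theta\to0$ in the assumed inequality. Under the limiting law,

$$
\mathbb Ef^2\le2A\,\mathbb E(\partial_{w_2}f)^2+4\eta .
$$

Let $b=\mathbb E\,\phi(w_1-L)^2$. Since $w_1$ is Gamma distributed with shape $2$, we have $b\ge(L+2)e^{-L-1}\ge32\eta$. The ratio $w_2/w_1$ is uniform on $[-1,1]$ and independent of $w_1$, so $\mathbb Ef^2\ge b/4$. Also $\mathbb E(\partial_{w_2}f)^2\le b/(L-1)^2$. Therefore $A\ge(L-1)^2/16\ge c\log^2(1/\eta)$.

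**Part 3.** Let $d=1$, $S=|y|$, $V=-y+ay^2/2$ and $f=\mathbf 1\{y>0\}$. The tangential gradient vanishes. The masses $\nu_\tau(\{\pm\tau\})$ are proportional to $e^{\pm\tau}$, so $\sqrt{\mathrm{Var}_{\nu_\tau}f}=1/(2\cosh\tau)$. As $a\to0$, the function $m$ and its derivatives converge to those of $2\sinh\tau$. Hence $\sqrt{\delta(\tau)}\to1/\cosh\tau$, and the ratio of the two quantities tends to $1/2$. ∎
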